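# On Approximately Consistent MDP Succinct Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is consistent with a Markov Decision Process (MDP) if it is the value function of some policy. Liberatore (2004) proved that checking consistency is coNP-complete for succinct bounded-action MDPs, and left approximate value functions open. This paper studies, for the same MDPs, the problem of distinguishing functions within ε of some value function, in the maximum norm, from functions farther than αε from all of them. For deterministic stationary policies and every fixed horizon T ≥ 2, the problem is coNP-complete if α ≥ 2T−1 and NEXP-complete if 1 ≤ α < 2T−1. The factor 2T−1 is the one guaranteed by the Bellman residual. It follows, with no complexity assumption, that no test in NP or coNP guarantees a smaller one. The threshold is exactly 2⌊T/2⌋+1 for deterministic time-dependent policies. For randomized stationary policies and large T, the problem is NEXP-hard up to a factor of order √(T log T), and is in coNEXP at a constant multiple of that factor.

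## 1. Introduction

Many algorithms for Markov Decision Processes (MDPs) compute a value function, which gives the expected reward of each state, and then derive a policy from it. If states are assignments to Boolean variables, this function is too large to tabulate. It has to be stored in a succinct form, such as a circuit.

A circuit may promise rewards that no policy delivers. Liberatore (2004) called it *consistent* if it is the value function of some policy. For MDPs in which the outcomes of an action can be listed efficiently, he proved three results:

1. checking consistency is coNP-complete;
2. the existence of a consistent function of given size and reward is $\Sigma_2^p$-complete;
3. a policy can be recovered from a consistent function in polynomial time.

All three require the values to be exact, and approximation was left as an open problem.

This paper determines how far these results extend to approximate values. Suppose that a circuit is within $\varepsilon$ of the value function of some stationary policy. Its Bellman residuals are then small. Conversely, actions with such small residuals form a policy whose values are within $(2T-1)\varepsilon$ of the circuit, where $T$ is the horizon. The three upper bounds therefore survive if a factor $2T-1$ may be lost.

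This argument looks only one step ahead, so one may expect a more careful test to lose less. The main result (Section 4) is that every smaller factor makes the problem NEXP-complete, even with five actions, two outcomes per action, and a fixed horizon $T\ge2$. Since NEXP is known to differ from NP and coNP, the optimality of the residual test among tests in these classes is unconditional. Section 5 derives the consequences for recovering policies and for finding value functions of bounded size.

The threshold depends on which policies are allowed (Sections 6 and 7). The table gives the results for a fixed horizon $T\ge 2$, where $\alpha\ge1$ is the factor that may be lost.

| Policies | NEXP-hard | Upper bound |
|---|---|---|
| deterministic stationary | $\alpha<2T-1$ | coNP for all other $\alpha$ |
| deterministic time-dependent | $\alpha<2\lfloor T/2\rfloor+1$ | coNP for all other $\alpha$ |
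| randomized stationary ($T$ large) | $\alpha\le\frac1{10}\sqrt{T\ln T}$ | coNEXP for $\alpha\ge9\sqrt{T\ln T}$ |

For deterministic history-dependent policies and a horizon given in unary, the problem is PSPACE-complete. Related work is discussed in Section 8.

## 2. Markov Decision Processes and Approximate Values

The model is that of Liberatore (2004). The states of a *bounded-action MDP* are the bit strings of a given length, and one of them is the initial state $s_0$. The actions are listed explicitly. Circuits compute the integer reward $r(s)$, the transition probability $t(s,s',a)$, and the list of the states $s'$ with $t(s,s',a)>0$. Probabilities are binary fractions, and the horizon $T$ is written in unary. In the constructions below, strings that encode nothing are absorbing states of reward zero.

A *stationary* policy chooses an action for each state. A *time-dependent* policy may also use the number $i$ of remaining steps. Policies are deterministic except in Section 7. The value function of a policy $P$ is defined by $V^P(s,0)=r(s)$ and

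$$V^P(s,i)=r(s)+\sum_{s'}t(s,s',a)\,V^P(s',i-1),$$

where $a$ is the action that $P$ chooses in $s$ with $i$ steps remaining.

A *succinct value function* is a circuit $E$ that maps $(s,i)$ to a binary fraction. The *error* of $P$ with respect to $E$ is

$$\max_{s,\ 0\le i\le T}\ |V^P(s,i)-E(s,i)|.$$

**Definition 1** *Let $\alpha\ge1$ be rational, and fix a class of policies. An instance of $\alpha$-consistency consists of a bounded-action MDP, a horizon, a succinct value function, and a rational $\varepsilon>0$. It is a yes-instance if some policy has error at most $\varepsilon$. It is a no-instance if every policy has error greater than $\alpha\varepsilon$.*

For $\alpha=1$ this is an ordinary decision problem. Exact consistency would correspond to $\varepsilon=0$.

The tests in Theorems 1, 6 and 9 begin by checking that $|E(s,0)-r(s)|\le\varepsilon$ for all $s$, and reject otherwise. After this check, replacing $E(s,0)$ with $r(s)$ does not affect the answer. These tests may therefore assume $E(s,0)=r(s)$.

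The *residual* of an action is

$$\rho(s,a,i)=r(s)+\sum_{s'}t(s,s',a)E(s',i-1)-E(s,i).$$

The difference $e^P=V^P-E$ then satisfies

$$e^P(s,0)=0,\qquad e^P(s,i)=\rho(s,a,i)+\sum_{s'}t(s,s',a)\,e^P(s',i-1), \tag{1}$$

where $a$ is again the action chosen by $P$.

## 3. Complexity, Formulas, and Move Graphs

A problem with a gap is said to be in a complexity class if some language of the class contains all its yes-instances and none of its no-instances. Reductions are polynomial-time many-one, and never produce instances inside the gap.

A *succinct formula* is a circuit that maps the index of a clause to its three literals. Satisfiability of succinct formulas is NEXP-complete (Papadimitriou & Yannakakis, 1986).

It is convenient to view a formula as having two kinds of *constraints*: its *clauses*, and the *pairs* $\{x,\neg x\}$. A set $X$ of literals *violates* a clause if it contains none of its literals, and violates a pair if it contains both. A *solution* is a set that violates no constraint. A formula is satisfiable if and only if it has a solution.

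Most of the reductions use the same device for turning a graph into an MDP. A *label* is a vector $y\in\{-1,0,1\}^T$, with the convention that $y(0)=0$. The three constant labels are written $+$, $-$ and $0$.

**Definition 2** *A move graph is a set of nodes, each having between one and five moves. A move is a triple $(y,u,y')$, where $u$ is a node and $y,y'$ are labels. A labelling of the nodes is coherent if every node $v$ has a move $(y,u,y')$ such that $y$ is the label of $v$ and $y'$ is the label of $u$.*

Informally, a move gives the current node the values $y$, provided that the node $u$ has the values $y'$.

Let $m\ge2$ be a power of two, and let $q=1-1/m$. The MDP of a move graph is defined as follows.

**States:** The states are the nodes, the *payment states* $(y,y',j)$ for $1\le j\le T$, and an absorbing sink. The initial state is any node.

**Actions:** There are five actions. In a node they stand for its moves, with repetitions if needed.

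**Transitions:** The move $(y,u,y')$ leads to $u$ with probability $q$ and to $(y,y',1)$ with probability $1/m$. Every action leads from $(y,y',j)$ to $(y,y',j+1)$, or to the sink if $j=T$.

**Rewards:** Nodes and the sink have reward zero. The state $(y,y',j)$ has reward $R_j-R_{j-1}$, where $R_0=0$ and
$$R_j=m\,y(j)-(m-1)\,y'(j-1).$$

The value of $(y,y',j)$ with $i$ steps remaining is $R_{\min(T,j+i)}-R_{j-1}$ under every policy. Let $E$ give this value on payment states and zero elsewhere, and let $\varepsilon=1$. The error of $P$ is then the maximum of $|V^P(v,i)|$ over all nodes $v$ and all $i$. The whole instance can be built in polynomial time from a circuit that lists the moves of each node.

**Lemma 1** *If $P$ takes the move $(y,u,y')$ in the node $v$ with $i\ge1$ steps remaining, then*
$$V^P(v,i)=y(i)+q\bigl(V^P(u,i-1)-y'(i-1)\bigr). \tag{2}$$
*If the graph has a coherent labelling, some stationary policy has error at most 1.*

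*Proof.* The value of $(y,y',1)$ with $i-1$ steps remaining is $R_i$. Hence $V^P(v,i)=qV^P(u,i-1)+R_i/m$, which is (2).

Given a coherent labelling, take in each node a move that witnesses coherence. By (2) and induction on $i$, a node with label $y$ has value $y(i)\in[-1,1]$ with $i$ steps remaining. □

## 4. The Threshold for Stationary Policies

The upper bound is the finite-horizon form of the usual residual argument (see, e.g., Williams & Baird, 1993).

**Theorem 1** *For stationary policies and $\alpha\ge2T-1$, $\alpha$-consistency is coNP-complete.*

*Proof.* The test checks that every state $s$ has an action $a$ such that
$$|\rho(s,a,1)|\le\varepsilon\quad\text{and}\quad|\rho(s,a,i)|\le2\varepsilon\ \text{ for } 2\le i\le T.$$
This is a coNP condition. By (1), the actions of a policy of error at most $\varepsilon$ satisfy it. Conversely, any choice of such actions gives $|e^P(s,i)|\le(2i-1)\varepsilon$ for $i\ge1$, by (1) and induction.

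For hardness, let the states be the assignments of a propositional formula. All states are absorbing, with reward 1 on the models and 0 elsewhere. Take $E=0$ and $\varepsilon=1/(2\alpha)$. Every policy has error zero if the formula is unsatisfiable, and at least 1 otherwise. □

For a matching lower bound, every policy has to accumulate residuals of the same sign for $T$ consecutive steps. An unsatisfiable formula only guarantees one violated constraint, and the policy decides which one it is and of which kind. The reduction therefore uses a separate copy of the formula for each possible sequence of violations. Each copy is linked to the latest violation of either kind, so that a violation of one kind does not interrupt the accumulation due to the other.

Given a succinct formula, consider the following move graph.

**Nodes:** There is a node $(w,\ell)$ for each literal $\ell$ and each sequence $w$ of at most $2T-2$ constraints. There are two further nodes $h_+$ and $h_-$. The only move of $h_+$ is $(+,h_-,-)$, and the only move of $h_-$ is $(-,h_+,+)$.

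**Up moves of $(w,\ell)$:** Let $p$ be the last pair in $w$, and let $u$ be the part of $w$ before it. The up moves are $(+,(u,\ell'),-)$ for $\ell'\in p$. If $w$ contains no pair, the only up move is $(+,h_-,-)$.

**Down moves of $(w,\ell)$:** Let $c$ be the last clause in $w$, and let $u$ be the part of $w$ before it. The down moves are $(-,(u,\ell'),+)$ for $\ell'\in c$. If $w$ contains no clause, the only down move is $(-,h_+,+)$.

For a stationary policy $P$, let $X_w$ be the set of the literals $\ell$ such that $P$ takes an up move in $(w,\ell)$.

**Lemma 2** *If the formula is satisfiable, the graph has a coherent labelling. If no set $X_w$ of a stationary policy $P$ is a solution, then some node $v$ has $|V^P(v,T)|\ge(2T-1)q^{T-1}$.*

*Proof.* Let $X$ be a solution. Label $h_+$ and $h_-$ with their signs. Label $(w,\ell)$ with $+$ if $\ell\in X$, and with $-$ otherwise. Every pair has a literal outside $X$, so every node labelled $+$ has an up move to a node labelled $-$. Every clause has a literal in $X$, so every node labelled $-$ has a down move to a node labelled $+$. The labelling is coherent.

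Now assume that no $X_w$ is a solution. Let $w_1$ be empty. For $j=1,\dots,2T-1$, choose a constraint $c_j$ violated by $X_{w_j}$, and let $w_{j+1}=w_jc_j$. At least $T$ of these constraints are of the same kind.

Suppose that they are pairs, and let $j_1<\dots<j_T$ be the positions of the first $T$ pairs. Define
$$N_k=\{(w_{j_k},\ell)\mid \ell\in c_{j_k}\}.$$
Since $c_{j_k}$ is violated, $P$ takes an up move in every node of $N_k$. For $k\ge2$, the last pair in $w_{j_k}$ is $c_{j_{k-1}}$, and the part before it is $w_{j_{k-1}}$. All up moves from $N_k$ therefore lead to $N_{k-1}$.

By (2), all nodes of $N_k$ have the same value $v_k$ with $k$ steps remaining, where
$$v_1=1,\qquad v_k=1+q+qv_{k-1}.$$
Induction gives $v_k\ge(2k-1)q^{k-1}$.

If $T$ of the constraints are clauses, $P$ takes down moves in the corresponding sets, and the same computation gives the values $-v_k$. □

**Theorem 2** *For stationary policies, every fixed $T\ge2$, and every fixed $\alpha<2T-1$, $\alpha$-consistency is NEXP-complete. Hardness holds with five actions and at most two outcomes per action.*

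*Proof.* For membership, guess the table of a policy and compute its values by dynamic programming.

For hardness, choose $m$ so that $(2T-1)(1-T/m)>\alpha$, and use the graph above. Its nodes have names of polynomial length, and their moves can be computed in polynomial time. By Lemmas 1 and 2, a satisfiable formula gives a policy of error at most 1. For an unsatisfiable formula, every policy has error at least $(2T-1)q^{T-1}>\alpha$. □

The reduction is also polynomial in $T$ and in the length of $\alpha$, so these two may be part of the input.

**Corollary 1** *Under the conditions of Theorem 2, $\alpha$-consistency is neither in NP nor in coNP.*

*Proof.* Membership in NP would give NEXP = NP, contradicting the nondeterministic time hierarchy theorem (Cook, 1973). Membership in coNP would give NP ⊆ NEXP ⊆ coNP. Then NP = coNP, and the same contradiction follows. □

The construction also applies to the discounted model with rewards on actions, where
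$$V^P(s)=r(s,P(s))+\gamma\sum_{s'}t(s,s',P(s))V^P(s')$$
and $E$ depends only on the state.

**Theorem 3** *Fix rationals $\gamma\in(0,1)$ and $\alpha\ge1$, and let $\theta=(1+\gamma)/(1-\gamma)$. For deterministic stationary policies in the discounted model, $\alpha$-consistency is coNP-complete if $\alpha\ge\theta$ and NEXP-complete if $\alpha<\theta$.*

*Proof.* A policy of error at most $\varepsilon$ has residuals of absolute value at most $(1+\gamma)\varepsilon$. A policy with such residuals has error at most $\theta\varepsilon$. This gives the coNP test, and coNP-hardness is as in Theorem 1. For membership in NEXP, guess a policy and solve its linear system.

For NEXP-hardness, use the nodes above with sequences of length at most $2K-2$, and no payment states. Moves are deterministic. They have reward $1+\gamma$ if their first label is $+$, and $-(1+\gamma)$ otherwise. Let $E=0$ and $\varepsilon=1$.

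A solution gives a policy with values $\pm1$. If there is no solution, the proof of Lemma 2 gives $K$ consecutive moves of the same sign. No value exceeds $\theta$ in absolute value, so the node where these moves start has a value of absolute value at least $\theta(1-\gamma^K)-\theta\gamma^K$. This exceeds $\alpha$ for a large enough constant $K$. □

Applied to an ordinary formula, these reductions produce polynomially many states. For explicitly represented MDPs with fixed $T\ge2$ or fixed $\gamma$, the same thresholds therefore separate polynomial time from NP-completeness.

## 5. Finding Policies and Bounding the Value Function

The test of Theorem 1 also recovers a policy. On a yes-instance, it finds in polynomial time the action of any given state, and the resulting policy has error at most $(2T-1)\varepsilon$. This guarantee is the best possible.

**Theorem 4** *Fix $T\ge2$ and $1\le\alpha<2T-1$, and consider stationary policies.*

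1. *No deterministic polynomial-time algorithm maps an instance and a state to an action in such a way that, on every yes-instance, the resulting policy has error at most $\alpha\varepsilon$.*
2. *All yes-instances have policies of error at most $\alpha\varepsilon$ computed by circuits of size polynomial in the instance if and only if* NEXP ⊆ P/poly.

*Proof.* Suppose that an algorithm as in the first statement exists. Since $T$ is fixed and the outcomes of actions can be listed, each value of its policy can be computed in polynomial time. Checking that all these values are within $\alpha\varepsilon$ of $E$ is a coNP test for $\alpha$-consistency. This contradicts Corollary 1.

If NEXP ⊆ P/poly, then for every exponential-time verifier, every accepted input has a witness that is the truth table of a polynomial-size circuit (Impagliazzo, Kabanets, & Wigderson, 2002; Williams, 2013). Applying this to the verifier of Theorem 2 gives polynomial-size policies of error at most $\varepsilon$.

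Conversely, suppose that polynomial-size policies of error at most $\alpha\varepsilon$ always exist, and apply the reduction of Theorem 2 to a satisfiable formula. By Lemma 2, some $X_w$ of such a policy is a solution. Fixing $w$ in the circuit of the policy gives a polynomial-size circuit for a satisfying assignment, in which $x$ is true exactly when $x\in X_w$.

Trying all circuits of that size shows that NEXP = EXP. Moreover, for a language in EXP, consider the exponential-time computation that writes its truth table on inputs of length $n$. The tableau formula of this computation is succinct, and each of its satisfying assignments contains the table at known positions. Hence EXP ⊆ P/poly. □

Let us now suppose that $E$ has to be found. The input of the *$\alpha$-existence* problem contains, in place of $E$, a size bound $z$ in unary and a reward bound $k$. Call $E$ *eligible* if it has at most $z$ gates and $E(s_0,T)\ge k$. Gates have fan-in at most two, and every output is a gate.

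In a yes-instance, some stationary policy has error at most $\varepsilon$ with respect to some eligible $E$. In a no-instance, all these errors exceed $\alpha\varepsilon$.

**Theorem 5** *The $\alpha$-existence problem is in $\Sigma_2^p$ for $\alpha\ge2T-1$. It is NEXP-complete for every fixed $T\ge2$ and every fixed $\alpha$ with $1\le\alpha<T$.*

*Proof.* Both upper bounds follow by guessing $E$ and applying Theorem 1 or Theorem 2.

For hardness, use the reduction of Theorem 2 for the factor $2\alpha-1$, which is less than $2T-1$. Encode each state by a header and a body. The header gives the type of the state and identifies the payment states. The body matters only for nodes, and holds their names. The function $E$ of the reduction reads only the header and $i$, so its size $z$ does not depend on the formula. Take this $z$ as the size bound, and let $k=0$.

Now replace the body with $2z+1$ fields whose bitwise exclusive-or is the name of the node. All encodings of a node have the same moves. Moves lead to encodings in which only the first field may be nonzero. If the formula is satisfiable, the same $E$ is still eligible, and some policy has error at most 1.

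Suppose instead that the formula is unsatisfiable, and that $P$ has error at most $\alpha$ with respect to an eligible $E'$. This circuit reads at most $2z$ input bits, so it ignores some field. By changing that field, any encoding of a node $v$ can be turned into an encoding of $h_+$ or of $h_-$. With $T$ steps remaining, these have the values $1$ and $-1$ under every policy.

Thus $E'(v,T)$ is within $\alpha$ of both $1$ and $-1$, which gives $|E'(v,T)|\le\alpha-1$. It follows that $|V^P(v,T)|\le2\alpha-1$ for all nodes. This contradicts Lemma 2 and the choice of $m$. □

## 6. Dependence on Time and on the History

A time-dependent policy can err in one direction during half of the horizon, and in the opposite direction during the other half. This suggests a test that loses about half as much as the residual test. The next theorem gives such a test and shows that it is optimal.

**Theorem 6** *For time-dependent policies, every fixed $T\ge2$, and every fixed $\alpha$, $\alpha$-consistency is coNP-complete if $\alpha\ge2\lfloor T/2\rfloor+1$, and NEXP-complete otherwise.*

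*Proof.* Let $k=\lfloor T/2\rfloor$. Membership in NEXP and coNP-hardness are proved as in Section 4.

*The test.* Rescale so that $\varepsilon=1$. Let $\mathrm{lo}(s,0)=\mathrm{hi}(s,0)=0$. For a state $s$ and $i\ge1$, define

$$L_a=\rho(s,a,i)+\sum_{s'}t(s,s',a)\,\mathrm{lo}(s',i-1),\qquad H_a=\rho(s,a,i)+\sum_{s'}t(s,s',a)\,\mathrm{hi}(s',i-1).$$

Call $a$ *admissible* if $L_a\le1$ and $H_a\ge-1$. The test rejects if some $(s,i)$ has no admissible action. Otherwise, with $a$ ranging over the admissible actions, let

$$\mathrm{lo}(s,i)=\max\{-1,\min_aL_a\},\qquad \mathrm{hi}(s,i)=\min\{1,\max_aH_a\}.$$

For fixed $T$, the recursion from a single $(s,i)$ takes polynomial time, so the test is in coNP. If $P$ has error at most 1, induction using (1) shows that its actions are admissible and that $\mathrm{lo}\le e^P\le\mathrm{hi}$. Yes-instances therefore pass the test.

Assume that the test is passed. Let $P$ choose an admissible action with the largest $H_a$ if $i\le k$, and one with the smallest $L_a$ if $i>k$. Let $U_i=2\min(i,k)$ and $D_i=2\max(0,i-k)$. We show by induction that

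$$\mathrm{hi}(s,i)-D_i\ \le\ e^P(s,i)\ \le\ \mathrm{lo}(s,i)+U_i. \tag{3}$$

This holds for $i=0$. If it holds for $i-1$, then (1) and the admissibility of the chosen action give

$$-1-D_{i-1}\le H_a-D_{i-1}\le e^P(s,i)\le L_a+U_{i-1}\le1+U_{i-1}. \tag{4}$$

If $i\le k$, then $H_a\ge\mathrm{hi}(s,i)$ and $1\le\mathrm{lo}(s,i)+2$. If $i>k$, then $L_a\le\mathrm{lo}(s,i)$ and $-1\ge\mathrm{hi}(s,i)-2$. In both cases (3) follows. By (4), the error of $P$ is at most $1+\max(U_{T-1},D_{T-1})\le2k+1$.

*Hardness.* The move graph contains $h_+$ and $h_-$ as before. For each sequence $w$ of at most $T-1$ constraints, it has a block made of the nodes $(w,+)$, $(w,-)$, and $(w,\ell)$ for all literals $\ell$. The moves of a block are as follows.

| Sequence $w$ | Up moves | Down moves |
|---|---|---|
| empty | $(+,h_-,-)$ | $(-,h_+,+)$ |
| $u$ followed by a pair $p$ | $(+,(u,\ell'),-)$ for $\ell'\in p$ | $(-,(u,-),-)$ |
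| $u$ followed by a clause $c$ | $(+,(u,+),+)$ | $(-,(u,\ell'),+)$ for $\ell'\in c$ |

The node $(w,+)$ has only the up moves, $(w,-)$ has only the down moves, and $(w,\ell)$ has both. A solution gives a coherent labelling as in Lemma 2, with the new nodes labelled by their signs.

Let the formula be unsatisfiable, and let $P$ be a time-dependent policy. For a sequence $w$ of length $j-1$, let $X_w$ be the set of the literals $\ell$ such that $P$ takes an up move in $(w,\ell)$ with $j$ steps remaining. Define $w_1,\dots,w_T$ by appending violated constraints, as in Lemma 2. Let $a_j$ and $b_j$ be the numbers of pairs and of clauses in $w_j$.

Consider a node of the block $w_j$ with $j$ steps remaining. We claim that its value is at least $(2a_j+1)q^{j-1}$ if it takes an up move, and at most $-(2b_j+1)q^{j-1}$ if it takes a down move. For $j=1$, the values are $1$ and $-1$.

Suppose that $w_{j+1}$ ends with a pair. Since this pair is violated, every up move leads to a node that takes an up move with $j$ steps remaining. By (2), the resulting value is at least
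$$1+q+(2a_j+1)q^j\ge(2a_j+3)q^j.$$
The down move leads to $(w_j,-)$, and gives at most
$$-1+q-(2b_j+1)q^j\le-(2b_j+1)q^j.$$
The case of a clause is symmetric, and the claim follows.

Since $a_T+b_T=T-1$, one of these two numbers is at least $k$. One of the nodes $(w_T,+)$ and $(w_T,-)$ therefore has a value of absolute value at least $(2k+1)q^{T-1}$. If $\alpha<2k+1$, this exceeds $\alpha$ for large enough $m$. □

In the history-dependent case, both the policy and $E$ take as input a sequence of states $s_0,\dots,s_j$, after which $T-j$ steps remain. The error is the maximum over all such sequences. The reductions above rely on one decision being shared by many paths, and this no longer happens.

**Theorem 7** *For history-dependent policies, with $T$ and $\alpha$ in the input, $\alpha$-consistency is PSPACE-complete. For every fixed $\delta\in(0,1)$, it is PSPACE-hard even when $\alpha\ge T^{1-\delta}$.*

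*Proof.* Let $h$ be a history ending in $s$. Call a number $v$ *feasible* for $h$ if $|v-E(h)|\le\varepsilon$ and one of the following holds:

1. no steps remain and $v=r(s)$;
2. some steps remain and $v=r(s)+\sum_{s'}t(s,s',a)v_{s'}$ for an action $a$, where $v_{s'}$ is feasible for $hs'$ for each outcome $s'$ of $a$.

Feasible numbers are binary fractions of polynomial length, so feasibility can be decided recursively in polynomial space.

A policy of error at most $\varepsilon$ gives a feasible number for every history. Conversely, if every history has a feasible number, a policy can be built in order of increasing length. A history uses the number prescribed by its predecessor if there is one, and any feasible number otherwise. This proves membership.

Every language in PSPACE has a public-coin interactive proof with completeness 1 and soundness error at most $1/2$ (Shamir, 1992). Let the MDP run this protocol $R$ times in sequence, one bit per step, using $N$ steps per execution. The state holds a counter and the current transcript, and the actions are the bits of the prover. A rejected transcript has reward $-1$, and all other states have reward zero. Let $T=RN$, $E=0$, $\varepsilon=1$, and $\alpha=R/3$.

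On inputs in the language, the honest prover can lose only the execution in progress, whatever the history. Its error is therefore at most 1. On other inputs, every policy has value at most $-R/2$ in $s_0$. Finally, any integer $R\ge(3N)^{1/\delta}$ gives $\alpha\ge T^{1-\delta}$. □

## 7. Randomized Stationary Policies

A randomized stationary policy chooses the action $a$ in the state $s$ with probability $P(s,a)$. Equations (1) and (2) hold after averaging over this choice. Randomization allows residuals of opposite signs to cancel, but one distribution has to serve all $T$ values of a state. Choosing it is a problem of balancing vectors. Both bounds below use the hyperbolic cosine potential, in the manner of the balancing games of Spencer (1977).

**Theorem 8** *There is a constant $T_0$ such that, for randomized stationary policies, every fixed $T\ge T_0$, and every fixed $\alpha\le\frac1{10}\sqrt{T\ln T}$, $\alpha$-consistency is NEXP-hard.*

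*Proof.* Let $k=\lfloor T/3\rfloor$ and $m\ge4k^2$. A *word of rank $j$*, for $0\le j\le k$, is a sequence $\Delta_1c_1\cdots\Delta_jc_j$ in which each $\Delta_i$ belongs to $\{-1,1\}^k$ and each $c_i$ is a constraint. There is a node $[w]$ for each word $w$. The node of the empty word has a single move, which leads to itself and has both labels $0$.

For a word $w$ of rank $j<k$ and a vector $\Delta\in\{-1,1\}^k$, let $y$ be the label with $y(2j+1+g)=\Delta(g)$ for $1\le g\le k$, and zero elsewhere. The remaining nodes and moves are these:

- for each literal $\ell$, a node $[w,\Delta,\ell]$ has the moves $(y,[w],0)$ and $(-y,[w],0)$;
- for a clause $c$, the node $[w\Delta c]$ has the moves $(0,[w,\Delta,\ell],y)$ for $\ell\in c$;
- for a pair $c$, the node $[w\Delta c]$ has the moves $(0,[w,\Delta,\ell],-y)$ for $\ell\in c$.

Given a solution $X$, label each $[w]$ with $0$. Label $[w,\Delta,\ell]$ with $y$ if $\ell\in X$, and with $-y$ otherwise. This labelling is coherent.

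Let the formula be unsatisfiable, and fix a policy $P$. For $w$ of rank $j$, define $x_w\in\mathbb R^k$ by $x_w(g)=V^P([w],2j+g)$. This vector is zero for the empty word.

Given $w$ and $\Delta$, let $\lambda_\ell$ be the probability of the first move of $[w,\Delta,\ell]$ minus that of the second. The set $\{\ell\mid\lambda_\ell\ge0\}$ violates some constraint $c$. Let $\bar\lambda$ be the average of $\lambda_\ell$ over $\ell\in c$, weighted by the distribution that $P$ uses in $[w\Delta c]$. Two applications of (2) give

$$x_{w\Delta c}=q^2x_w+q\beta\Delta,$$

where $\beta=\bar\lambda+1$ if $c$ is a pair and $\beta=\bar\lambda-1$ if $c$ is a clause. Since $c$ is violated, $1\le|\beta|\le2$.

We can therefore build a word one step at a time, choosing $\Delta_{j+1}$ after $\beta_1,\dots,\beta_j$ are known. Let $\xi_j=\sum_{i\le j}\beta_i\Delta_i$. Each coordinate of $\xi_j$ differs from that of the corresponding $x_w$ by at most $2k(1-q^{2k})\le4k^2/m\le1$.

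Let $\mu=\sqrt{(\ln k)/k}$ and $\Psi_j=\sum_g\cosh(\mu\xi_j(g))$, so that $\Psi_0=k$. Take $T_0$ large enough that $\mu\le1/2$ and $k^{1/5}\le\mu k/8$. Choose the signs of $\Delta_{j+1}$ one at a time, so that each term of

$$S_j=\sum_g\Delta_{j+1}(g)\sinh(\mu\xi_j(g))$$

opposes the sum of the preceding terms. Then $|S_j|\le\max_g\cosh(\mu\xi_j(g))$.

Suppose that $\cosh(\mu\xi_j(g))\le k^{1/5}$ for all $j\le k$ and all $g$. Whenever $\Psi_j\ge k$, we then have $|S_j|\le\mu\Psi_j/8$. Let $b=\mu|\beta_{j+1}|$, which lies in $[\mu,1]$. The addition formula for $\cosh$, together with $\sinh b\le2b$, gives

$$\Psi_{j+1}\ge\Psi_j\cosh b-|S_j|\sinh b\ge\Bigl(1+\frac{b^2}2-\frac{b^2}4\Bigr)\Psi_j\ge\Bigl(1+\frac{\mu^2}4\Bigr)\Psi_j.$$

By induction, $\Psi_k\ge k(1+\mu^2/4)^k>k\exp(\mu^2k/5)=k\cdot k^{1/5}$. This contradicts the supposition.

Hence some $|\xi_j(g)|$ exceeds $(\ln k)/(5\mu)=\frac15\sqrt{k\ln k}$. The error of $P$ is greater than $\frac15\sqrt{k\ln k}-1$, which exceeds $\frac1{10}\sqrt{T\ln T}$ for large $T$. □

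The upper bound does not construct a policy step by step. It shows that every policy satisfying a local optimality condition has small error, provided that some policy has error at most $\varepsilon$. A locally optimal policy of large error then certifies that the instance is not a yes-instance.

**Theorem 9** *For randomized stationary policies, $T\ge4$, and $\alpha\ge9\sqrt{T\ln T}$, $\alpha$-consistency is in coNEXP. It is therefore not NEXP-hard unless* NEXP = coNEXP.

*Proof.* Rescale so that $\varepsilon=1$. Let $\mu=\frac12\sqrt{(\ln T)/T}$ and $\omega=1-2\mu^2$, and define the convex function

$$\Phi(x)=\sum_{i=1}^T\omega^i\cosh(\mu x_i).$$

For a policy $P$, let $e(s)$ be the vector of the numbers $e^P(s,i)$ for $1\le i\le T$. Let $x(s,a)$ be the vector of the right-hand sides of (1) for the action $a$, so that $e(s)=\sum_aP(s,a)\,x(s,a)$. Call $P$ *$\tau$-stable* if

$$\langle\nabla\Phi(e(s)),\ x(s,a)-e(s)\rangle\ge-\tau\qquad\text{for all }s\text{ and }a. \tag{5}$$

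A 0-stable policy exists. Indeed, the numbers $\langle\nabla\Phi(e(s)),x(s,a)\rangle$ depend continuously on $P$. Map $P$ to the set of the policies that use, in each state, only actions minimizing this number. This correspondence has a closed graph and nonempty convex values. It has a fixed point by Kakutani's theorem, and a fixed point is 0-stable.

Now let $P$ be 1-stable, and suppose that a policy $P^*$, with vectors $e^*(s)$, has error at most 1. Let $D(s)=e(s)-e^*(s)$ and $M=\max_s\Phi(D(s))$. Fix a state $s$ attaining this maximum, and write $e$ and $e^*$ for its two vectors. Let $u=\sum_aP^*(s,a)\,x(s,a)$.

By (1), $u-e^*$ is a convex combination of the vectors $(0,D(s')_1,\dots,D(s')_{T-1})$. Hence

$$\Phi(u-e^*)\le1+\omega M.$$

Convexity and (5) give

$$\Phi(u-e^*)\ge\Phi(e)+\langle\nabla\Phi(e),u-e-e^*\rangle\ge\Phi(e)-\langle\nabla\Phi(e),e^*\rangle-1.$$

Every number $\zeta$ between $e_i$ and $D(s)_i$ is within 1 of $D(s)_i$. Since $\mu\le1/2$, it satisfies $\cosh(\mu\zeta)\le2\cosh(\mu D(s)_i)$. Taylor's theorem, applied to each coordinate, therefore gives

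$$M=\Phi(e-e^*)\le\Phi(e)-\langle\nabla\Phi(e),e^*\rangle+\mu^2M.$$

The three inequalities imply $(1-\mu^2)M\le2+\omega M$, that is, $M\le2/\mu^2$. Using $\ln(1/\omega)\le4\mu^2$, we obtain for every $s'$ and $i$

$$\mu\,|D(s')_i|\le\ln(4/\mu^2)+4\mu^2T\le4\ln T.$$

The error of $P$ is thus at most $1+8\sqrt{T\ln T}\le\alpha$.

As a result, a 1-stable policy of error greater than $\alpha$ exists for no yes-instance, while every no-instance has a 0-stable one. It remains to check that such a certificate can be verified in exponential time.

Let $n$ be the size of the instance. The vectors $e(s)$ and $x(s,a)$, and their derivatives with respect to the probabilities, are bounded by $2^{\mathrm{poly}(n)}$. The left side of (5) therefore has Lipschitz constant at most $\exp(2^{\mathrm{poly}(n)})$. Rounding a 0-stable policy to $2^{\mathrm{poly}(n)}$ bits per probability gives a $\frac13$-stable policy.

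The verifier guesses a policy with this precision and checks exactly that its error exceeds $\alpha$. It then evaluates the left sides of (5) to within $\frac13$, and accepts if all results are at least $-\frac23$. This takes exponential time. Every $\frac13$-stable policy passes the last check, and every policy that passes it is 1-stable. □

## 8. Conclusions

Exact consistency is a local property. Each state can be checked separately, because the values of its successors are prescribed. Once an error is tolerated, different predecessors may need the same state to err in different directions, and the choice of actions becomes a global problem. The residual test ignores these conflicts and loses a factor $2T-1$. For deterministic stationary policies, any improvement on this factor is NEXP-hard to obtain.

Let us now compare these results with the literature. The closest work is that of Liberatore (2004), from which the model, the notion of consistency, and the open problem are taken. Bounds relating residuals to errors in value are classical (Williams & Baird, 1993). Fujimoto, Meger, Precup, Nachum, and Gu (2022) showed that, for a fixed policy in the discounted model, both constants $1/(1+\gamma)$ and $1/(1-\gamma)$ in these bounds are attained. Their examples limit the accuracy of the residual itself. They do not limit other tests, as a fixed policy of an explicit MDP can be evaluated exactly in polynomial time. Theorems 2 and 3 apply to all efficient tests, and depend on the policy not being given.

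Some neighboring problems are known to be NP-hard for explicit MDPs. These include finding deterministic policies under constraints (Feinberg, 2000) and minimizing the residual over a linear space of functions (Petrik & Zilberstein, 2010). Bellemare et al. (2019) proved the same for maximizing a signed sum of state values over the set of value functions, whose geometry was studied by Dadashi et al. (2019). These results do not give approximation thresholds for consistency.

The hyperbolic cosine potential and the order $\sqrt{T\log T}$ come from balancing games (Spencer, 1977). What Section 7 adds is the simulation of such a game by an unsatisfiable formula, and a fixed-point argument that applies to MDPs with cycles.

As in the exact definition, the error is measured on all states, and the policy need not be optimal. Errors averaged over a distribution of states are not covered. Also left open are the complexity of $\alpha$-existence for $T\le\alpha<2T-1$, and the leading constant of the threshold for randomized stationary policies.
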